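# Minimax Dynamic Regret for Distributed Sharing of Fluctuating Energy Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prosumers with renewable generators can cover each other's shortages, but they must do so without knowing each other's demand or supply. Cheng, Tsetis and Maghsudi treat this task as bandit convex optimization. They bound each node's dynamic regret by $\tilde O(T^{3/4}(1+P)^{1/4})$, where $T$ is the horizon and $P$ bounds the path-length of the comparators. The best bound we know of for general convex bandit losses is $\tilde O(\sqrt T+T^{2/3}P^{1/3})$. For the same energy-sharing model, we give a policy with dynamic regret $\tilde O(\sqrt T+T^{3/5}P^{2/5})$, provided that very small positive generation is rare. It never violates the generation constraint and reads one satisfaction level per round. We prove a matching lower bound and determine how the optimal rate degrades as small generation becomes frequent. We also show that no policy that sees only the aggregate loss can attain our rate.

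## I. Introduction

The output of a distributed energy resource (DER) follows the weather rather than the needs of its owner. Sharing energy among nearby DERs can therefore reduce both waste and purchases from the main grid. However, the best allocation changes over time, and households may not wish to disclose their consumption.

Cheng, Tsetis and Maghsudi [1] capture these features in an online model. Each node divides its generation within its neighborhood, and the recipients report only the fraction of their demand that was met. Their Distributed Resource Sharing (DRS) algorithm averages the reports into one loss value and applies bandit convex optimization (BCO).

This leaves open how small the regret can be. We settle the question up to logarithmic factors. The answer lies below the rate of general BCO, because a single report reveals how far its sender is from being satisfied, and averaging discards that information.

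### A. Related Work

Dynamic regret and path-length originate in [2]. With gradient feedback, the optimal rate is $\sqrt{T(1+P)}$ [3]. Reference [4] introduces a one-point gradient estimator, and [5] uses it to obtain $O(T^{3/4}(1+P)^{1/2})$ dynamic regret for unknown $P$. Reference [6] obtains $\tilde O(\sqrt T+T^{2/3}P^{1/3})$ for known $P$ and a fixed action set, with an algorithm that is not polynomial-time. It also gives a lower bound of order $T^{3/5}P^{2/5}$ for smooth strongly convex losses, which its upper bounds do not match. For static regret, $\tilde O(\sqrt T)$ is attainable in general BCO [7], [8].

Time-varying constraints are studied in [9] with bandit feedback and in [10] with full or gradient feedback. Building on [9], Theorem 1 of [1] states that DRS, tuned with $P$, has regret $\tilde O(\sqrt{T(1+P)}+T^{3/4}(1+P)^{1/4})$. For $P\le T$, its violation bound is $\tilde O(T^{5/8}(1+P)^{1/8})$, and a rescaling step removes the violation at the same order of regret. References [11], [12] study budget allocation with per-task feedback in stationary environments.

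We use several known ideas. Sampling on a segment toward the mean is the one-dimensional kernel of [7]. Our update combines fixed share with entropic projection [13]. High-order gradient estimates go back to [14], and paying for occasional informative rounds is the principle of label-efficient prediction [15]. Reference [16] also replaces a moving comparator by a random one that rarely switches. Our convex relaxation is in the spirit of lift-and-project [17]. The lower bounds use the van Trees inequality [18], as [19] does for dynamic pricing.

### B. Contributions

- We show that one satisfaction report gives an estimate of the slope of a node's shortage, smoothed only at scale $1/T$, with bias $O(1/T)$ and polylogarithmic magnitude. At that scale, the estimator of [4] has magnitude of order $T$.
- We use this estimate in a policy called Probing Resource Sharing (PRS). It has zero violation and dynamic regret $\tilde O(\sqrt T+T^{3/5}P^{2/5})$, even when the other nodes react to its past actions.
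- We prove that its regret is optimal, up to logarithms, jointly in $T$, $P$, and a parameter $D$ that limits how often generation is small.
- We prove that every policy based on the aggregate loss, including any general BCO method applied to that loss, has regret $\Omega(T^{2/3}P^{1/3})$ in this model.

**Table I.** Dynamic regret for known $P\le T$ and constant $D>0$.

| Method | Feedback used | Dynamic regret |
|---|---|---|
| DRS [1] | aggregate loss | $\tilde O(T^{3/4}(1+P)^{1/4})$ |
| cExO [6] (fixed action set) | aggregate loss | $\tilde O(\sqrt T+T^{2/3}P^{1/3})$ |
| Any policy (Theorem 3) | aggregate loss | $\Omega(\sqrt T+T^{2/3}P^{1/3})$ |
| **PRS (Theorem 1)** | one satisfaction level | $\tilde O(\sqrt T+T^{3/5}P^{2/5})$ |
| Any policy (Theorem 2) | all satisfaction levels | $\Omega(\sqrt T+T^{3/5}P^{2/5})$ |

Section II describes the model. Section III presents PRS and its guarantees, Section IV gives the lower bounds, and Section V concludes. The proofs are in the Appendix.

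## II. Problem Formulation

We use the model of [1]. Prosumers occupy the nodes of an undirected graph. Fix a node $i$, and number the members of its neighborhood, including $i$, by $[n]=\{1,\dots,n\}$. We suppress the index $i$.

In round $t=1,\dots,T$, where $T\ge2$, the node observes its generation $d_t\ge0$ and chooses an allocation $x_t\in\mathcal X\subset\mathbb R_+^n$. Member $j$ has demand $l_{j,t}$ and receives $o_{j,t}\ge0$ from nodes other than $i$. Node $i$ knows neither quantity. If $j$ receives $y$ from node $i$, its shortage is

$$h_{j,t}(y)=\Big(1-\frac{o_{j,t}+y}{l_{j,t}}\Big)^+ .\tag{1}$$

After the allocation, $j$ can report its satisfaction level $\bar f_{j,t}=1-h_{j,t}(x_t(j))$. The loss and constraint functions are

$$f_t(x)=\frac1n\sum_{j=1}^n h_{j,t}(x(j)),\qquad g_t(x)=\|x\|_1-d_t .\tag{2}$$

The feasible set is $\mathcal K_t=\{x\in\mathcal X:g_t(x)\le0\}$.

**Assumption 1.** The set $\mathcal X$ is compact and convex, and it contains the origin and a ball of radius $r$.

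We choose the unit of energy so that $\|x\|_1\le1$ on $\mathcal X$. We may then replace $d_t$ by $\min\{d_t,1\}$.

**Assumption 2.** All demands satisfy $l_{j,t}\ge1/L$ for a known $L\ge1$.

These conditions are used in [1] as well. The next one defines the parameter $D\in[0,1]$, and it imposes nothing when $D=0$.

**Assumption 3.** For every $\rho>0$, we have $D\sum_{t=1}^T\Pr(0<d_t<\rho)\le\rho T$.

**Remark 1.** Assumption 3 holds if $d_t\in\{0\}\cup[D,1]$. It also holds if each $d_t$ has an arbitrary atom at zero and otherwise a density of at most $1/D$. In particular, solar generation may vanish at night.

For comparators $u_t\in\mathcal K_t$, the dynamic regret, violation and path-length are

$$R_T=\mathbb E\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big),\qquad V_T=\sum_{t=1}^Tg_t^+(x_t),\qquad P_T=\sum_{t=2}^T\|u_t-u_{t-1}\|_2 .$$

The analysis in [1] also requires feasible comparators. We allow $d_t$, $l_{j,t}$, $o_{j,t}$ and $u_t$ to depend on the whole past, but not on the node's random choices in round $t$. Our upper bounds therefore hold at every node when all nodes run PRS with independent randomness.

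## III. Proposed Solution

PRS tracks the comparator at a coarse resolution $\delta$, which costs about $\sqrt{T(1+P/\delta)}$. Ignoring all finer structure would add $\delta T$ and give the rate $T^{2/3}P^{1/3}$. Instead, PRS resolves each window of width $2\delta$ with slope estimates from occasional probes. A probing frequency of order $\delta^2$ suffices, so the added cost is only $\delta^2T$. Balancing the two costs gives $T^{3/5}P^{2/5}$.

Throughout, $m=\lceil\log_2T\rceil$.

### A. Estimating a Slope from One Report

A shortage of order $2^{-k}$ places the allocation at distance at least of order $2^{-k}/L$ from the kink of (1). We therefore split the shortage into dyadic layers and differentiate each layer with a step proportional to its height.

Let $\xi$ be the average of $m$ independent uniform variables on $[1,2]$. Define the splines

$$\Phi_k(y)=\mathbb E\,(y-2^{-k}\xi)^+\quad(0\le k\le m),\qquad \psi_k=\Phi_k-\Phi_{k-1}\quad(1\le k\le m).$$

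For $h$ of the form (1), let $\tilde h=\Phi_m\circ h$. This function is convex, nonincreasing and $L$-Lipschitz, and

$$0\le\tilde h\le h\le\tilde h+2/T .\tag{3}$$

Let $\tau_a=(1-\cos(a\pi/m))/2$ for $a=0,\dots,m$. Let $\omega_a$ be the derivative at $0$ of the $a$-th Lagrange basis polynomial for these nodes. Lemma 2 in the Appendix shows that $\sum_a|\omega_a|=2m^2$.

Given $U\in(0,1]$ and $z\in[0,U]$, set $\sigma_k=\pm2^{-k}U/(24L)$, with the plus sign exactly when $z\le U/2$. A *probe at $z$* draws $k$ uniformly from $[m]$ and, independently, $a$ with probability $|\omega_a|/(2m^2)$. It allocates the amount $X=z+\sigma_k\tau_a\in[0,U]$ and returns

$$\hat G=\frac{2m^3\,\mathrm{sgn}(\omega_a)}{\sigma_k}\,\psi_k\big(h(X)\big).\tag{4}$$

**Lemma 1.** *The function $\tilde h$ is continuously differentiable, and*

$$|\hat G|\le\frac{96m^3L}{U},\qquad\big|\mathbb E\hat G-\tilde h'(z)\big|\le\frac{5L}{T}.$$

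*Proof.* See Appendix B.

### B. Probing Resource Sharing Algorithm

PRS has parameters $1/T\le\epsilon\le\delta\le1$, where $1/\delta$ is an integer. We describe its three components and then state it as Algorithm 1.

*a) Lifting.* Let $\zeta=\delta/T$. Define the fine grid $\mathcal Y=\{0,\zeta,\dots,1\}$, the coarse grid $\mathcal C=\{0,\delta,\dots,1\}$, and the set $\Omega=\mathcal C\times[2T]\times\{0,1\}$. The window $[c-\delta,c+\delta]$ of $c\in\mathcal C$ consists of the cells

$$I_{c,b}=[c-\delta+(b-1)\zeta,\;c-\delta+b\zeta],\qquad b\in[2T].$$

For $y\in\mathcal Y$, let $\phi_y$ be the distribution of the following triple $(c,b,\iota)\in\Omega$. Draw $c$ with probability $H_c(y)=(1-|y-c|/\delta)^+$, draw $b$ uniformly, and set $\iota=\mathbf 1\{c-\delta+b\zeta\le y\}$.

*b) Plans.* A *plan* for round $t$ consists of distributions $p_1,\dots,p_n$ on $\mathcal Y$ and, whenever $p_j(y)>0$, an allocation $v^{j,y}\in\mathcal K_t$. We require

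$$y\le v^{j,y}(j)\le y+\zeta,\tag{5}$$

$$\frac1n\sum_{j,y}p_j(y)\big(\theta-v^{j,y}(k)\big)^+\le\sum_yp_k(y)(\theta-y)^+\qquad(k\in[n],\ \theta\in\mathcal Y).\tag{6}$$

The *center* of the plan is $\mu=\frac1n\sum_{j,y}p_j(y)v^{j,y}\in\mathcal K_t$. Its *weight vector* is $w=(w_1,\dots,w_n)$, where $w_j=\sum_yp_j(y)\phi_y$.

Let $\mathcal W_t$ be the set of all weight vectors. In the variables $p_j(y)$ and $p_j(y)v^{j,y}\in p_j(y)\mathcal K_t$, all constraints are closed and convex. Hence $\mathcal W_t$ is compact and convex.

Write $\lfloor\cdot\rfloor_\zeta$ for rounding down to $\mathcal Y$. For $u\in\mathcal K_t$, we obtain a plan by letting $p_j$ be the point mass at $\lfloor u(j)\rfloor_\zeta$ and taking every $v^{j,y}=u$. In particular,

$$w_t^*:=\big(\phi_{\lfloor u_t(j)\rfloor_\zeta}\big)_{j\in[n]}\in\mathcal W_t .\tag{7}$$

*c) Loss estimates.* Fix a plan and a member $j$. Let $U_j=\max_{x\in\mathcal K_t}x(j)$, attained at $v^j\in\mathcal K_t$. Since $d_t\mathcal X\subseteq\mathcal K_t$, we have $rd_t\le U_j\le1$.

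Let $\kappa_y$ be the uniform density on the open interval between $\mu(j)$ and $y$, with $\kappa_{\mu(j)}\equiv0$. Put $q=\sum_yp_j(y)\kappa_{v^{j,y}(j)}$. Let $\nu$ be the probability density on $[0,U_j]$ proportional to $1/\max\{|z-\mu(j)|,1/T\}$.

Algorithm 1 uses center, segment and probe rounds, the last with probability $\gamma_t=\delta^2/(2d_t^2)$. Call $c\in\mathcal C$ *near* if $|c-\mu(j)|<3\delta$, and *far* otherwise. The anchor $z_c$ is $\mu(j)$ for near $c$. For far $c$, it is the endpoint of the window of $c$ closest to $\mu(j)$. With $0/0=0$, the value estimate at the anchor is

$$\hat F_c=\frac{2n\,\tilde h_{j,t}(x_t(j))}{1-\gamma_t}\times\begin{cases}\mathbf 1\{\text{center}\},&c\text{ near},\\ \mathbf 1\{\text{segment}\}\,\kappa_{z_c}(x_t(j))/q(x_t(j)),&c\text{ far}.\end{cases}\tag{8}$$

After a probe at $z$, the slope estimate is

$$\hat S(y)=\frac{n\hat G}{\gamma_t}\cdot\frac{|z-\mu(j)|}{|y-\mu(j)|}\cdot\frac{\kappa_y(z)}{\nu(z)}\qquad\text{for }y\in[0,U_j],\ |y-\mu(j)|\ge1/T .\tag{9}$$

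We set $\hat S(y)=0$ for all other $y$, and $\hat S\equiv0$ if there is no probe. Using oriented integrals, the loss estimate is

$$\hat\lambda_{t,j}(c,b,\iota)=\hat F_c+\int_{z_c}^{c-\delta}\hat S+2T\iota\int_{I_{c,b}}\hat S .\tag{10}$$

Below, $\mathrm{KL}(w\|w')=\sum\big(w\ln(w/w')-w+w'\big)$, where the sum runs over $[n]\times\Omega$.

**Algorithm 1: PRS for node $i$**

Set $B=384m^4L/r$, $\eta=\epsilon/(12nB)$, $\alpha=1/(T|\Omega|)$ and $\tilde w_1\equiv1/|\Omega|$. For $t=1,\dots,T$:

1. Observe $d_t$. Compute $w_t=\arg\min_{w\in\mathcal W_t}\mathrm{KL}(w\|\tilde w_t)$ and a plan with this weight vector.
2. If $d_t<\delta$, play $x_t=\mu$, set $\hat\lambda_t=0$, and go to step 5.
3. Draw $j$ uniformly from $[n]$ and do one of the following.
   - *Center*, with probability $(1-\gamma_t)/2$: play $x_t=\mu$.
   - *Segment*, with probability $(1-\gamma_t)/2$: draw $y\sim p_j$ and $s$ uniform on $[0,1]$, and play $x_t=\mu+s(v^{j,y}-\mu)$.
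   - *Probe*, with probability $\gamma_t$: draw $z\sim\nu$, draw the amount $X$ of a probe at $z$ with $U=U_j$, and play $x_t=(X/U_j)v^j$.
4. Obtain $\bar f_{j,t}$ from member $j$. Compute $\hat\lambda_{t,j}$ by (10), and set the other blocks of $\hat\lambda_t$ to zero.
5. Set $\tilde w_{t+1}=w_t\exp(-\eta\hat\lambda_t)+\alpha$, entrywise.

#### 1) Performance Guarantees

Define

$$R^\star(T,P,D)=\max\Big\{\sqrt T,\ \min\big\{T^{2/3}P^{1/3},\ D^{-1/5}T^{3/5}P^{2/5}\big\}\Big\},$$

where the last entry is $+\infty$ if $D=0$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. PRS has $V_T=0$. For every comparator sequence with $\mathbb EP_T\le P$,*

$$R_T\le13B\epsilon T+\frac{504mnB}{\epsilon}\Big(1+\frac P\delta\Big)+L\,\mathbb E\sum_{t=1}^T\min\Big\{d_t,\frac{\delta^2}{d_t}\Big\}+20L .\tag{11}$$

*Suppose also that Assumption 3 holds and $P\le T$. Choose $\epsilon=R^\star(T,P,D)/T$ and $\delta=1/\lfloor1/\delta_0\rfloor$, where $\delta_0=\sqrt{\epsilon\max\{\epsilon,D\}}$. Then, for a universal constant $C$,*

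$$R_T\le C\,\frac{nL}{r}\,m^5\,R^\star(T,P,D).\tag{12}$$

*Proof.* See Appendix C.

The case $P>T$ needs no treatment, since $R_T\le T$ always. Bound (12) has the following immediate consequences.

**Corollary 1.** *For constant $D>0$, PRS has regret $\tilde O(\sqrt T+T^{3/5}P^{2/5})$. For arbitrary generation, it has regret $\tilde O(\sqrt T+T^{2/3}P^{1/3})$. For $P=0$, both bounds are $\tilde O(\sqrt T)$.*

Like Theorem 1 of [1], this tuning uses $P$. The next tuning uses neither $P$ nor $D$.

**Corollary 2.** *Let Assumptions 1–3 hold with $D>0$. With $\epsilon=T^{-1/3}$ and $\delta=1/\lfloor T^{1/6}\rfloor$, PRS has regret $\tilde O(T^{2/3}/D+P\sqrt T)$ for all $P$ simultaneously.*

*Proof.* Substitute (19) from Appendix C into (11). ∎

For unknown $P$, Theorem 2 of [1] gives $\tilde O(T^{3/4}(1+P)^{1/2})$. That bound is nontrivial only for $P\le\sqrt T$. For constant $D$, Corollary 2 is at least as good throughout this range, and polynomially better when $P\le T^{a}$ with $a<1/2$.

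**Remark 2.** Step 1 is a convex program with $O(n^2T/\delta)$ variables, which we assume is solved exactly. Its size is polynomial in $n$ and $T$, but it is much heavier than a step of DRS. Moreover, PRS relies on the form (1) and on exact reports, whereas DRS applies to any convex Lipschitz loss. Theorem 3 shows that our rate cannot be reached from the aggregate loss alone.

## IV. Lower Bounds

In this section, $n=4$, $L=1$ and $\mathcal X=\{x\in\mathbb R_+^4:\|x\|_1\le1\}$, and $c_0>0$ is a universal constant. As in the upper bound, the other nodes' supplies are part of the environment.

**Theorem 2.** *Let $P\in[0,T]$ and $D\in[0,1]$. Consider any policy with $x_t\in\mathcal K_t$, even one that observes all satisfaction levels. There are a deterministic environment satisfying Assumptions 1–3 and comparators with $P_T\le P$ such that $R_T\ge c_0R^\star(T,P,D)$.*

*Proof.* See Appendix D.

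Thus $R^\star$ is the minimax rate up to logarithms, and the rate $T^{3/5}P^{2/5}$ is unattainable without some condition on small generation. For $D=1$, the construction has $\mathcal K_t=\mathcal X$, so permitting violations would not improve the exponents.

**Theorem 3.** *Let $P\in[0,T]$ and $d_t\equiv1$. Consider any policy whose only feedback about the losses is $f_t(x_t)$. There are a deterministic environment satisfying Assumptions 1–3 with $D=1$ and comparators with $P_T\le P$ such that $R_T\ge c_0\max\{\sqrt T,T^{2/3}P^{1/3}\}$.*

*Proof.* See Appendix E.

## V. Conclusion

When small positive generation is rare, the minimax dynamic regret in the energy-sharing model of [1] is $\sqrt T+T^{3/5}P^{2/5}$ up to logarithms. This rate is attainable with zero violation and one satisfaction report per round, and it is unattainable from the aggregate loss. Our results are theoretical, and we have not evaluated PRS on generation data. Open directions include a lighter implementation, noisy reports, and the optimal rate when $P$ is unknown.

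## Appendix

### A. Auxiliary Results

**Lemma 2.** *Every polynomial $Q$ of degree at most $m$ satisfies $\sum_a\omega_aQ(\tau_a)=Q'(0)$. Moreover, $\sum_a|\omega_a|=2m^2$.*

*Proof.* The first claim is Lagrange interpolation, differentiated at $0$. Since $0=\tau_0<\dots<\tau_m$, the product formula for the basis polynomials shows that $\omega_a$ has sign $(-1)^{a+1}$. Apply the first claim to $Q(s)=\mathsf T_m(1-2s)$, where $\mathsf T_m$ is the Chebyshev polynomial. It satisfies $Q(\tau_a)=(-1)^a$ and $Q'(0)=-2m^2$. ∎

**Lemma 3.** *The vectors (7) satisfy $\sum_{t=2}^T\|w_t^*-w_{t-1}^*\|_1\le3\sqrt nP_T/\delta+3n$.*

*Proof.* Let $y,y'\in\mathcal Y$. First, $\sum_c|H_c(y)-H_c(y')|\le2|y-y'|/\delta$. Second, for fixed $c$, the bits $\iota$ of $y$ and $y'$ differ for at most $|y-y'|/\zeta$ of the $2T$ values of $b$. Hence

$$\|\phi_y-\phi_{y'}\|_1\le\frac{2|y-y'|}{\delta}+\frac{2|y-y'|}{2T\zeta}=\frac{3|y-y'|}{\delta}.$$

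Rounding increases each distance by at most $\zeta=\delta/T$. Sum over $j$ and $t$, and use $\|\cdot\|_1\le\sqrt n\|\cdot\|_2$. ∎

We also use the Pythagorean inequality [20]: if $w$ minimizes $\mathrm{KL}(\cdot\|\tilde w)$ over a closed convex set of probability vectors, then $\mathrm{KL}(w^*\|w)+\mathrm{KL}(w\|\tilde w)\le\mathrm{KL}(w^*\|\tilde w)$ for every $w^*$ in the set. All vectors in $\mathcal W_t$ have mass $n$, so normalizing gives

$$\mathrm{KL}(w_t^*\|w_t)\le\mathrm{KL}(w_t^*\|\tilde w_t)<\infty .\tag{13}$$

In particular, the support of $w_t^*$ is contained in that of $w_t$.

**Lemma 4.** *If $\eta\hat\lambda_t\ge-1$ entrywise for all $t$, then*

$$\sum_{t=1}^T\langle w_t-w_t^*,\hat\lambda_t\rangle\le\frac{21mn}{\eta}\Big(1+\frac{P_T}{\delta}\Big)+\eta\sum_{t=1}^T\langle w_t,\hat\lambda_t^2\rangle .$$

*Proof.* Let $\Gamma(w^*,w)=\sum(w-w^*\ln w)$, which differs from $\mathrm{KL}(w^*\|w)$ by a function of $w^*$ alone. We use $e^{-x}\le1-x+x^2$ for $x\ge-1$, the bound $\tilde w_{t+1}\ge w_te^{-\eta\hat\lambda_t}$, and (13). They give

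$$\Gamma(w_t^*,\tilde w_{t+1})\le\Gamma(w_t^*,\tilde w_t)-\eta\langle w_t-w_t^*,\hat\lambda_t\rangle+\eta^2\langle w_t,\hat\lambda_t^2\rangle+\frac nT .$$

The entries of $\tilde w_t$ lie in $[\alpha,4]$, and $|\Omega|\le8T^2$. Thus $|\ln\tilde w_t|\le5m$, and

$$\Gamma(w_t^*,\tilde w_t)-\Gamma(w_{t-1}^*,\tilde w_t)\le5m\|w_t^*-w_{t-1}^*\|_1 .$$

Also, $\Gamma(w_1^*,\tilde w_1)\le n+5mn$ and $\Gamma(w_T^*,\tilde w_{T+1})\ge\Gamma(w_T^*,w_T^*)\ge n$. Sum over $t$ and apply Lemma 3. The terms not involving $\hat\lambda_t$ total at most $5m(4n+3\sqrt nP_T/\delta)+n\le21mn(1+P_T/\delta)$. ∎

The last auxiliary result is a sequential form of the van Trees inequality [18].

**Lemma 5.** *Let $N_0,\dots,N_\Delta$ be independent with density $\cos^2(\pi v/2)$ on $[-1,1]$, and let $\Xi$ be independent of them. For $\beta>0$, put $\vartheta=\frac12+\beta N_0$ and $Z_s=\frac12+\frac18N_s$. Let $O_s=Z_s+\varphi_s(\vartheta)$, where $\varphi_s$ is a $1$-Lipschitz function determined by $\Xi,O_1,\dots,O_{s-1}$. Then every bounded $\hat\vartheta$ determined by $\Xi,O_1,\dots,O_\Delta$ satisfies*

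$$\mathbb E(\hat\vartheta-\vartheta)^2\ge\pi^{-2}\Big(\beta^{-2}+64\sum_{s=1}^\Delta\mathbb E\,\varphi_s'(\vartheta)^2\Big)^{-1}.$$

*Proof.* Let $\chi_0$ and $\chi_1$ be the densities of $\vartheta$ and $Z_s$. Given $\Xi$, the joint density of $(\vartheta,O_1,\dots,O_\Delta)$ is $\chi_0(\theta)\prod_s\chi_1(O_s-\varphi_s(\theta))$. It is Lipschitz in $\theta$ and vanishes at $\theta=\frac12\pm\beta$. Integration by parts in $\theta$ gives $\mathbb E[(\hat\vartheta-\vartheta)\Sigma]=1$, where

$$\Sigma=\frac{\chi_0'}{\chi_0}(\vartheta)-\sum_s\varphi_s'(\vartheta)\frac{\chi_1'}{\chi_1}(Z_s).$$

The variable $(\chi_1'/\chi_1)(Z_s)$ has mean zero and variance $64\pi^2$, and it is independent of $\Xi,\vartheta,Z_1,\dots,Z_{s-1}$. The terms of $\Sigma$ are therefore orthogonal. The first has second moment $\pi^2/\beta^2$. The Cauchy–Schwarz inequality gives the claim. ∎

### B. Proof of Lemma 1

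We have $0\le\psi_k\le2^{-k}\mathbb E\xi\le2\cdot2^{-k}$. Substituting this into (4) gives the bound on $|\hat G|$.

Averaging a $K$-Lipschitz function over shifts in an interval of length $\ell$ gives a function whose derivative is $(2K/\ell)$-Lipschitz. The spline $\Phi_k$ arises from $y^+$ by $m$ such averages with $\ell=2^{-k}/m$. Hence $\Phi_k^{(m)}$ is $(2m2^k)^m$-Lipschitz, and $\psi_k^{(m)}$ is $2(2m2^k)^m$-Lipschitz.

Write $h=A^+$, where $A$ is affine with slope in $[-L,0]$. Every $\Phi_k$ vanishes on $(-\infty,0]$, so $\Phi_k\circ h=\Phi_k\circ A$. In particular, $\tilde h$ is continuously differentiable.

Let $Q_k(s)=\psi_k(A(z+\sigma_ks))$. Its $m$-th derivative has Lipschitz constant at most

$$(L|\sigma_k|)^{m+1}\cdot2(2m2^k)^m\le2L|\sigma_k|(m/12)^m .$$

Since $m^m/m!\le e^m$ and $e/12<1/4$, the function $Q_k$ differs on $[0,1]$ from its degree-$m$ Taylor polynomial at $0$ by at most $2L|\sigma_k|4^{-m}/(m+1)$. Lemma 2 now gives

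$$\frac1{|\sigma_k|}\Big|\sum_a\omega_aQ_k(\tau_a)-Q_k'(0)\Big|\le4mL4^{-m}.$$

By construction, $\mathbb E\hat G=\sum_k\sigma_k^{-1}\sum_a\omega_aQ_k(\tau_a)$. Moreover,

$$\sum_k\frac{Q_k'(0)}{\sigma_k}=(\Phi_m\circ A-\Phi_0\circ A)'(z)=\tilde h'(z),$$

because $A(z)\le1$ and $\Phi_0'=0$ on $(-\infty,1]$. The bias is therefore at most $4m^2L4^{-m}$. As $m^2\le\frac98 2^m$, this is at most $5L/T$. ∎

### C. Proof of Theorem 1

Every action is a convex combination of points of $\mathcal K_t$, which contains the origin. Hence $V_T=0$.

All values of $f_t$ on $\mathcal K_t$ lie in $[f_t(0)-Ld_t,f_t(0)]$. A round with $d_t<\delta$ thus contributes at most $Ld_t=L\min\{d_t,\delta^2/d_t\}$ to the regret.

In Parts 1–3 we fix a round with $d_t\ge\delta$, so that $\gamma_t\le1/2$. We write $\mathbb E_t$ for expectation over the node's random choices in this round, and we drop the index $t$ from the shortages. Define the surrogate losses

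$$F_j(y)=\int_0^1\tilde h_j\big(\mu(j)+s(y-\mu(j))\big)\,ds,\qquad y\in[0,1].$$

They are convex, nonincreasing and $(L/2)$-Lipschitz.

**Part 1: Reduction to the surrogates.** Let $Y=v^{j,y}$ with probability $p_j(y)/n$. Let $Y'=\mu+s(Y-\mu)$, with $s$ independent and uniform on $[0,1]$. Then $Y'$ is distributed as the action in a segment round, and its mean is $\mu$. By Jensen's inequality, a center round costs at most $\mathbb Ef_t(Y')$. A probe costs at most $\mathbb Ef_t(Y')+Ld_t$. Therefore

$$\mathbb E_tf_t(x_t)\le\mathbb Ef_t(Y')+L\delta^2/d_t .$$

The left side of (6) is convex in $\theta$, and its right side is affine between consecutive points of $\mathcal Y$. So (6) holds for all $\theta\in[0,1]$. Each $F_j$ is a constant plus a nonnegative mixture of the functions $(\theta-y)^+$ with $\theta\in[0,1]$. Consequently,

$$A_j:=\mathbb E\tilde h_j(Y'(j))=\mathbb EF_j(Y(j))\le\langle p_j,F_j\rangle .$$

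By convexity, $2F_j(u_t(j))\le\tilde h_j(\mu(j))+\tilde h_j(u_t(j))\le A_j+\tilde h_j(u_t(j))$. Hence

$$A_j-\tilde h_j(u_t(j))\le2\big(\langle p_j,F_j\rangle-F_j(u_t(j))\big).$$

Averaging over $j$ and using (3), we obtain

$$\mathbb E_tf_t(x_t)-f_t(u_t)\le\frac2n\sum_j\big(\langle p_j,F_j\rangle-F_j(u_t(j))\big)+\frac{L\delta^2}{d_t}+\frac2T .\tag{14}$$

**Part 2: Bias.** Fix $j$, and regard $\hat F_c$ and $\hat S$ as zero when another member is drawn. Let $\bar w(c)=\sum_yp_j(y)H_c(y)$ be the mass that $w_{t,j}$ gives to $c$.

Suppose that $c$ is far and $p_j(y)H_c(y)>0$. Then $y$ is a grid point in the interior of the window of $c$, so (5) places $v=v^{j,y}(j)$ in that window. Thus $z_c$ lies between $\mu(j)$ and $v$, and

$$|v-\mu(j)|\le|z_c-\mu(j)|+2\delta\le2|z_c-\mu(j)| .$$

It follows that $\kappa_{z_c}\le2\kappa_v$. Summing with weights $p_j(y)H_c(y)$ gives

$$\sum_{c\text{ far}}\bar w(c)\,\kappa_{z_c}\le2q .\tag{15}$$

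In a segment round for $j$, the amount $x_t(j)$ has density $q$, apart from a possible atom at $\mu(j)$. If $c$ is far and $\bar w(c)>0$, then (15) shows that $q>0$ wherever $\kappa_{z_c}>0$. Hence $\mathbb E_t\hat F_c=\int\kappa_{z_c}\tilde h_j=F_j(z_c)$. For near $c$, we likewise have $\mathbb E_t\hat F_c=\tilde h_j(\mu(j))=F_j(z_c)$.

For $y\ne\mu(j)$, differentiation under the integral gives

$$F_j'(y)=\int\frac{|z-\mu(j)|}{|y-\mu(j)|}\,\kappa_y(z)\,\tilde h_j'(z)\,dz .$$

The weight multiplying $\tilde h_j'$ integrates to $1/2$. By Lemma 1, $|\mathbb E_t\hat S(y)-F_j'(y)|\le5L/(2T)$ for the points $y$ in (9). The remaining points of $[0,U_j]$ have total length at most $2/T$, and $|F_j'|\le L/2$. Thus

$$\int_0^{U_j}|\mathbb E_t\hat S-F_j'|\le4L/T .$$

Now let $y$ lie in the support of $p_j$, or let $y=\lfloor u_t(j)\rfloor_\zeta$. Then $y\in[0,U_j]$. Every $c$ with $H_c(y)>0$ has $z_c\in[0,U_j]$ and $\bar w(c)>0$. For the comparator, the latter follows from (13). Averaging (10) over $b$ yields

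$$\langle\phi_y,\hat\lambda_{t,j}\rangle=\sum_cH_c(y)\Big(\hat F_c+\int_{z_c}^y\hat S\Big).$$

Therefore $|\mathbb E_t\langle\phi_y,\hat\lambda_{t,j}\rangle-F_j(y)|\le4L/T$. Rounding $u_t(j)$ changes $F_j$ by at most $L/T$, so

$$\langle p_j,F_j\rangle-F_j(u_t(j))\le\mathbb E_t\langle w_{t,j}-w_{t,j}^*,\hat\lambda_{t,j}\rangle+9L/T .\tag{16}$$

**Part 3: Second moments.** Let $\Lambda(z)=1/\max\{|z-\mu(j)|,1/T\}$. Then $\int_0^1\Lambda\le2(1+\ln T)\le4m$. Also, $\kappa_y\le\Lambda$ whenever $|y-\mu(j)|\ge1/T$, which includes the anchors of all far windows. Using $2n/(1-\gamma_t)\le4n$, $\tilde h_j\le1$ and (15), we get

$$\sum_c\bar w(c)\,\mathbb E_t\hat F_c^2\le4n+4n\int_{q>0}\frac{\sum_{c\text{ far}}\bar w(c)\kappa_{z_c}^2}{q}\le4n+8n\int_0^1\Lambda\le36mn .$$

In (9), the product of the last two factors is at most $4m$. Lemma 1 and $U_j\ge rd_t$ then give $|\hat S|\le nB/(\gamma_td_t)$. Since $|z_c-(c-\delta)|\le4\delta$ and $2T\zeta=2\delta$, the two integral terms in (10) have total magnitude at most

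$$\frac{6\delta nB}{\gamma_td_t}=\frac{12nBd_t}{\delta}.$$

As $\hat F_c\ge0$, this shows that $\eta\hat\lambda_t\ge-\epsilon d_t/\delta\ge-1$.

The integral terms are nonzero only in a probe of $j$. That event has probability $\gamma_t/n$, and on it every $\hat F_c$ vanishes. These terms therefore add at most $72nB^2$ to the second moment. Summing over $j$,

$$\mathbb E_t\langle w_t,\hat\lambda_t^2\rangle\le n(36mn+72nB^2)\le73n^2B^2 .\tag{17}$$

**Part 4: Summation.** Combine (14), (16) and the bound for rounds with $d_t<\delta$:

$$R_T\le\frac2n\,\mathbb E\sum_t\langle w_t-w_t^*,\hat\lambda_t\rangle+L\,\mathbb E\sum_t\min\Big\{d_t,\frac{\delta^2}{d_t}\Big\}+20L .\tag{18}$$

By Lemma 4 and (17), the first term is at most $42m(1+P/\delta)/\eta+146\eta nB^2T$. Substituting $\eta=\epsilon/(12nB)$ proves (11).

**Part 5: Tuning.** For $D>0$, split the positive values of $d_t$ into $(0,\delta)$ and the intervals $[2^k\delta,2^{k+1}\delta)$ with $0\le k\le m$. Assumption 3 gives

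$$\mathbb E\sum_t\min\Big\{d_t,\frac{\delta^2}{d_t}\Big\}\le\frac{\delta^2T}{D}+\sum_{k=0}^m\frac{\delta}{2^k}\cdot\frac{2^{k+1}\delta T}{D}=(2m+3)\frac{\delta^2T}{D}.\tag{19}$$

The stated parameters satisfy $T^{-1/2}\le\epsilon\le\delta_0\le\delta\le\min\{1,2\delta_0\}$. If $D>\epsilon$, the right side of (19) is at most $4(2m+3)\epsilon T$. If $D\le\epsilon$, the left side is at most $\delta T\le2\epsilon T$.

Next, $1/\epsilon\le\epsilon T$. By the definition of $\epsilon$, either $P/T\le\epsilon^3$ or $P/T\le\epsilon^{5/2}D^{1/2}$. In both cases $P/T\le\epsilon^2\delta_0$, so $P/(\epsilon\delta)\le\epsilon T$. Inserting these bounds into (11) proves (12). ∎

### D. Proof of Theorem 2

We construct a random environment and comparator sequence that do not depend on the policy's actions. A lower bound on the average regret then holds for some realization.

Divide time into $\lfloor T/\Delta\rfloor$ blocks of length $\Delta$. In any remaining rounds, all shortages are zero and the comparator stays put. Each block uses fresh variables $\vartheta,Z_1,\dots,Z_\Delta$ as in Lemma 5, with $\beta\le1/4$. Thus $\vartheta\in[\frac14,\frac34]$ and $Z_s\in[\frac38,\frac58]$.

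A function $(a-by)^+$ with $a\le1$ and $0<b\le1$ has the form (1), with demand $1/b\ge1$ and outside supply $(1-a)/b$. All shortages below are of this kind. Those not specified, including that of node $i$ (member 4), are zero.

**Part 1: Construction.** Use the constant generation $d=\max\{D,T^{-1/2},(P/T)^{1/3}\}\le1$, which satisfies Assumption 3. Set

$$\Delta=\min\big\{T,\lceil(T\sqrt d/P)^{4/5}\rceil\big\},\qquad M=d\sqrt\Delta,\qquad\beta=\frac1{4\sqrt M},$$

with $\Delta=T$ if $P=0$. Both $T$ and $(T\sqrt d/P)^{4/5}$ are at least $d^{-2}$, so $M\ge1$.

In round $s$ of a block, draw $Y_s$ independently and uniformly from $[0,d]$, and set

$$h_1(y)=(Y_s-y)^+,\qquad h_2(y)=\big(Z_s-\vartheta(y-d/2)\big)^+ .$$

The argument of the positive part in $h_2$ lies in $[0,1]$ for all $y\in[0,d]$.

The comparator in the block is $u=((1-\vartheta)d,\vartheta d,0,0)$. Between blocks it moves by at most $2\sqrt2\beta d\le\sqrt d\,\Delta^{-1/4}$. If $\Delta=T$, it never moves. Otherwise $P_T\le T\sqrt d\,\Delta^{-5/4}\le P$.

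**Part 2: Regret in one block.** For a feasible $x$, averaging over $Y_s$ and $Z_s$ gives

$$4\,\mathbb E[f_s(x)\mid\vartheta]=\frac{(d-x(1))^2}{2d}+\frac12-\vartheta\Big(x(2)-\frac d2\Big).$$

Since $d-x(1)\ge x(2)\ge0$, this exceeds its value at $u$ by at least $(x(2)-\vartheta d)^2/(2d)$. The regret in the block is therefore at least $S/(8d)$, where

$$S=\sum_{s=1}^\Delta\mathbb E(x_s(2)-\vartheta d)^2 .$$

Let $\Xi$ contain the policy's random seed, the earlier blocks and all $Y_s$. The remaining observations are $O_s=h_2(x_s(2))$. They have the form in Lemma 5 with $\varphi_s(\theta)=-\theta(x_s(2)-d/2)$, and

$$\sum_s\mathbb E\,\varphi_s'(\vartheta)^2\le2S+2\Delta\beta^2d^2=2S+M/8 .$$

Apply Lemma 5 to each estimator $x_s(2)/d$ and sum over $s$:

$$S\ge\frac{M^2}{\pi^2(24M+128S)} .$$

Either $S\ge M$, or this inequality gives $S\ge M/(152\pi^2)$. In both cases, the regret in the block is $\Omega(M/d)=\Omega(\sqrt\Delta)$.

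**Part 3: Total regret.** There are at least $T/(2\Delta)$ blocks, and $\Delta\le\min\{T,2(T\sqrt d/P)^{4/5}\}$. Hence

$$R_T=\Omega(T/\sqrt\Delta)=\Omega\big(\max\{\sqrt T,\ d^{-1/5}T^{3/5}P^{2/5}\}\big).$$

If $d=D$ or $d=(P/T)^{1/3}$, the second entry equals one of the two entries of the minimum in $R^\star$. If $d=T^{-1/2}$, then $T^{2/3}P^{1/3}\le\sqrt T$, so $R^\star=\sqrt T$. In every case, $R_T=\Omega(R^\star)$. ∎

### E. Proof of Theorem 3

Use the blocks of Appendix D with $\Delta=\min\{T,\lceil(T/P)^{2/3}\rceil\}$ and $\beta=1/(4\sqrt\Delta)$. Set

$$h_1(y)=(\vartheta-y)^+,\qquad h_2(y)=(1-\vartheta-y)^+,\qquad h_3(y)=(Z_s-y/4)^+ .$$

The comparator $u=(\vartheta,1-\vartheta,0,0)$ moves by at most $2\sqrt2\beta\le\Delta^{-1/2}$ between blocks. As before, this gives $P_T\le P$.

For $x\in\mathcal X$, let $A=h_1(x(1))+h_2(x(2))$. Since $h_3>0$ on $[0,1]$,

$$4f_s(x)=Z_s+A-x(3)/4,\qquad4f_s(u)=Z_s .$$

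Feasibility gives $x(3)\le1-x(1)-x(2)\le A$. It also gives $1-x(2)\ge x(1)$, so $A\ge|\vartheta-x(1)|$. Hence

$$f_s(x)-f_s(u)\ge\tfrac3{16}|\vartheta-x(1)| .$$

The observation $O_s=4f_s(x_s)$ has the form in Lemma 5, because $A$ is $1$-Lipschitz in $\vartheta$. Let $\hat\vartheta$ be the projection of $x_s(1)$ onto $[\frac12-\beta,\frac12+\beta]$. Then

$$\mathbb E|\vartheta-x_s(1)|\ge\frac{\mathbb E(\hat\vartheta-\vartheta)^2}{2\beta}\ge\frac{2\sqrt\Delta}{\pi^2(16\Delta+64\Delta)}=\frac1{40\pi^2\sqrt\Delta}.$$

The blocks cover at least $T/2$ rounds, and $\Delta\le\min\{T,2(T/P)^{2/3}\}$. Therefore $R_T=\Omega(T/\sqrt\Delta)=\Omega(\max\{\sqrt T,T^{2/3}P^{1/3}\})$. ∎
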